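# Wave-Informed Matrix Factorizations with Few Modes: Inapproximability and a Bicriteria Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wave-informed matrix factorization splits data into modes that nearly satisfy the Helmholtz equation. Its global optimality guarantee leaves the number of modes free, whereas modal analysis usually prescribes a number $N$. We study the prescribed problem. Unless P = NP, no polynomial-time algorithm approximates it within a factor $n^{1-\eta}$, for any fixed $\eta>0$, where $n$ is the number of spatial samples. This holds for the standard second-difference operator, even when a small fixed fraction of extra modes is allowed. A larger allowance restores near-optimality. For every real symmetric operator $L$ and penalty weight $\gamma$, a deterministic polynomial-time algorithm comes within $1+\varepsilon$ of the best $N$-mode objective using $O(N\varepsilon^{-4}\log^2(2+\sqrt\gamma\|L\|_2))$ modes. No assumption on noise, separation or conditioning is needed. For a variant with orthonormal modes, we obtain an expected factor of 4, up to solver tolerance, with no extra modes.

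## I. Introduction

Physical constraints are added to representation learning so that the learned components can be read as physical objects. In modal analysis these objects are the vibration modes of a structure. They are informative when there are few of them, each with its own shape and wavenumber.

Tetali, Harley and Haeffele [1], [2] penalize the Helmholtz residual of each column of a matrix factorization. They show that the resulting non-convex objective can be minimized globally when the number of columns is itself optimized. Their experiments, however, stop the algorithm at a known number of modes, and the guarantee does not cover that use. The distinction matters because a stiff penalty rewards splitting a component into many narrowband pieces. We ask how much of global optimality survives when the number of modes is limited.

### A. Related Work

The guarantee in [1] rests on the theory of structured factorizations [3], [4], which lets a factorization grow until a polar certificate holds. Conditional gradient bounds [5] control the error after $M$ steps by the squared total amplitude divided by $M$. Relative to the optimum, this bound deteriorates without limit as the regularization weight decreases. Greedy guarantees for rank-constrained problems [6] do not apply, since the number of modes is different from the rank. Even one snapshot can need many modes. We know of no earlier relative-error guarantee or hardness result for the prescribed problem.

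Low-rank fitting with missing entries or weights is NP-hard [7], [8]. Our data are complete and the loss is unweighted. The reduction instead borrows the notion of side information from index coding [9] and creates it through the wave penalty.

Our algorithms use several known tools. The first adapts hierarchical truncated SVD [10], and its analysis separates near and far interactions as in multipole methods [11]. It also uses a standard moment construction, of the kind developed for matrix gauges in [12]. The second uses the convex roof of the variance [13], [14] and the conditioning rules for determinantal processes [15], [16]. Nearly invariant subspaces also arise in the distance to uncontrollability [17] and, under a different criterion, in Koopman subspace pruning [18].

### B. Contributions

*First*, we prove that the objective of [1] with a prescribed number of modes is NP-hard to approximate within $n^{1-\eta}$, even with $(1+c)N$ modes for an absolute constant $c>0$ (Theorem 1). The penalty weight is part of the input and is polynomial in $n$.

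*Second*, we show that a factor $1+\varepsilon$ is attainable if the number of modes grows by a factor polynomial in $1/\varepsilon$ and polylogarithmic in the stiffness $\sqrt\gamma\|L\|_2$ (Theorem 2). This overhead does not depend on the data or on the regularization weight. The operator may be any real symmetric matrix, which covers symmetric discretizations of the Helmholtz equation in any geometry and dimension.

*Third*, we show that if the modes are required to be orthonormal and the amplitude penalties are dropped, a randomized algorithm attains an expected factor of 4 with at most $N$ modes (Theorem 3).

## II. Wave-Informed Factorization with a Prescribed Number of Modes

Subsection II-A defines the problem and II-B states its hardness. Subsections II-C and II-D develop the approximation scheme, II-E interprets it as a filter bank, and II-F treats orthonormal modes. All proofs are in the supplementary material.

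### A. Problem Formulation

Let $Y\in\mathbb R^{n\times T}$ be nonzero, let $L\in\mathbb R^{n\times n}$ be symmetric, and let $\lambda,\gamma>0$. A *mode* is a triple $(d_j,x_j,\kappa_j)\in\mathbb R^n\times\mathbb R^T\times\mathbb R$. Twice the objective of [1] is

$$
F=\Big\|Y-\sum_j d_jx_j^\top\Big\|_F^2+\lambda\sum_j\Big(\|x_j\|^2+\|d_j\|^2+\gamma\|(L+\kappa_jI)d_j\|^2\Big). \tag{1}
$$

In [1], $L$ is the second-difference matrix $\operatorname{tridiag}(1,-2,1)$ and $\kappa_j$ is a squared wavenumber. Allowing all real $\kappa_j$ changes nothing, because the best value is a Rayleigh quotient of $-L$. For $1\le N\le n$, let $\mathrm{OPT}_N$ be the minimum of (1) over at most $N$ modes.

Dividing $Y$ by $\lambda$ and the factors by $\sqrt\lambda$ reduces to $\lambda=1$. We work in an eigenbasis of $L$. After a shift, $-\sqrt\gamma L$ becomes $\Omega=\operatorname{diag}(\omega_i)$ with $\omega_i\in[0,\Delta]$, where $\Delta\le2\sqrt\gamma\|L\|_2$. The parameter $\kappa_j$ becomes a *center* $c_j$. Put

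$$
|d|_c^2=\sum_i\big(1+(\omega_i-c)^2\big)\,d(i)^2,\qquad J=\lceil\log_2(2+\Delta)\rceil .
$$

Optimizing the relative scale of $d_j$ and $x_j$ turns (1) into

$$
F=\Big\|Y-\sum_j d_jx_j^\top\Big\|_F^2+2\sum_j|d_j|_{c_j}\|x_j\|. \tag{2}
$$

Our algorithms are stated in real arithmetic, with eigendecompositions counted as polynomial-time operations. Semidefinite programs (SDPs) are solved to a prescribed additive accuracy. The hardness result is in the Turing model.

### B. Limits of Model Optimization

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every fixed $\eta\in(0,1)$. Unless P = NP, no polynomial-time algorithm returns, for every input $(Y,\gamma,N)$, at most $(1+c)N$ modes with*

$$F\le n^{1-\eta}\,\mathrm{OPT}_N .$$

*This is so even when $L$ is the second-difference matrix, $\lambda=1$, and $\gamma$ and the entries of $Y$ are integers bounded by a polynomial in $n$.*

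The reduction forces pairs of modes with almost parallel temporal factors. The difference of such a pair is cheap to use at nearby wavenumbers and expensive elsewhere. Choosing the remaining modes to complement these local differences amounts to finding a vertex cover. In particular, no polynomial-time stopping or pruning rule can extend the guarantee of [1] to $N$ modes, unless P = NP.

### C. Solving the Problem on a Subspace

For a subspace $\mathcal U\subseteq\mathbb R^n$, let $F(\mathcal U)$ be the infimum of (1) over any number of modes with all $d_j\in\mathcal U$.

**Lemma 1.** *$F(\mathcal U)$ is the value of an SDP of polynomial size. Every feasible point yields at most $\dim\mathcal U$ modes whose objective is no larger than the SDP objective at that point.*

It therefore suffices to find a small subspace with $F(\mathcal U)$ at most about $\mathrm{OPT}_N$. The subspace need not contain the optimal modes.

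### D. Multiscale Factorization Algorithm

A *band of level $\ell$* is an interval $B=[a2^\ell,(a+1)2^\ell)$ with $a\in\mathbb Z$. For a vector or matrix $Z$, let $Z_B$ be obtained by zeroing the rows with $\omega_i\notin B$.

Given $\tau>0$, let $\ell_*$ be the least $\ell\ge0$ for which $\tau2^{-\ell}\le4\sqrt\tau$ or $\ell=J$. Define thresholds

$$
\theta_\ell=\tau2^{-\ell}\quad(\ell<\ell_*),\qquad \theta_{\ell_*}=4\sqrt\tau. \tag{3}
$$

> **Algorithm 1: Multiscale Wave-Informed Factorization**
>
> *Input:* $Y$, $\Omega$, a number $\tau>0$ and an integer $q\ge1$.
>
> 1. In each band $B$ of level 0, select the left singular vectors of $Y_B$ with singular value above $\theta_0$.
> 2. Restrict each selected vector to the $q$ equal sub-bands of its band. Let $\Pi_0$ project onto the span of these restrictions, and set $Q_0=I-\Pi_0$.
> 3. For $\ell=1,\dots,\ell_*$: in each band $B$ of level $\ell$, select the left singular vectors of $(Q_{\ell-1}Y)_B$ with singular value above $\theta_\ell$. Let $\Pi_\ell$ project onto their span, and set $Q_\ell=Q_{\ell-1}-\Pi_\ell$.
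> 4. Apply Lemma 1 to $\mathcal U=\operatorname{range}(I-Q_{\ell_*})$.

**Theorem 2.** *Let $L$ be any real symmetric matrix, let $Y,\lambda,\gamma,N$ be as in Section II-A, and let $0<\varepsilon\le1$. Running Algorithm 1 for $O(\log(2+\|Y\|_F/\lambda))$ values of $\tau$ gives, deterministically and in polynomial time, a factorization with*

$$
O\big(NJ^2\varepsilon^{-4}\big)\ \text{modes}\qquad\text{and}\qquad F\le(1+\varepsilon)\,\mathrm{OPT}_N .
$$

*The implied constant is absolute.*

With the choice $\gamma=\Theta(n^2)$ made in [1], the overhead is $O(\varepsilon^{-4}\log^2n)$.

### E. Signal Processing Interpretation of the Algorithm

In [1], each mode is associated with the first-order Butterworth response $(1+(\omega-c)^2)^{-1/2}$. Algorithm 1 is a dyadic filter bank whose narrowest bands match the width of this response. Strong components are extracted in narrow bands, and weak ones are pooled in wider bands.

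The wave penalty of a unit vector grows in proportion to its bandwidth. The threshold halves whenever the bandwidth doubles, so every pooled component costs $O(\tau)$. The proof shows that each such component is accounted for in one of three ways: it lies near an optimal mode, it comes from the tails of distant modes, or it removes error that the optimal factorization leaves unfitted.

### F. Orthonormal Modes

Often only an orthonormal set of mode shapes is wanted. Consider minimizing

$$
F_\perp=\Big\|Y-\sum_j d_jx_j^\top\Big\|_F^2+\gamma\sum_j\|(L+\kappa_jI)d_j\|^2,\qquad d_i^\top d_j=\delta_{ij}, \tag{4}
$$

and let $\mathrm{OPT}^\perp_N$ be the minimum over at most $N$ modes. Unlike (1), this penalty treats strong and weak modes equally.

**Theorem 3.** *For every real symmetric $L$, every $Y,\gamma,N$ and every $\delta>0$, a randomized algorithm returns at most $N$ orthonormal modes with*

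$$\mathbb E\,F_\perp\le4\,\mathrm{OPT}^\perp_N+\delta .$$

*Its expected running time is polynomial in the input size and $\log(1/\delta)$.*

Fix the projector $\Pi$ onto the span of the modes. The penalty in (4) is at least $\|(I-\Pi)\Omega\Pi\|_F^2$, with equality for the eigenvectors of $\Pi\Omega\Pi$ in the range of $\Pi$. So (4) is equivalent to

$$
\min_{\operatorname{rank}\Pi\le N}\ \|(I-\Pi)Y\|_F^2+s_\Omega(\Pi),\qquad s_\Omega(\Pi)=\|(I-\Pi)\Omega\Pi\|_F^2. \tag{5}
$$

The two blocks in (5) are exactly those that must vanish for the range of $\Pi$ to be invariant and contain the data. Hence (5) is also the squared Frobenius distance from $(\Omega,Y)$ to the real linear systems whose reachable subspace has dimension at most $N$.

## III. Discussion

Theorems 1 and 2 concern the same objective. The overhead in modes needed for efficient near-optimality lies between $1+c$ (assuming P ≠ NP) and $O(J^2\varepsilon^{-4})$. We do not know whether the dependence on $J$ can be removed.

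The guarantees concern objective values and do not assert recovery of modes that generated the data. The constant obtained in Theorem 2 is large, and we report no experiments. The hard instances use $\gamma$ of order $n^8$, which is stiffer than the setting of the experiments in [1].

## IV. Conclusions

Prescribing the number of modes turns wave-informed factorization from a tractable problem into one that is NP-hard to approximate. A polylogarithmic allowance of extra modes restores any fixed relative accuracy, and the orthonormal variant admits a constant factor without that allowance. Future work could close the gap in the overhead and treat equations with several unknown parameters per mode.

## V. Supplementary Material

### A. The Prescribed Problem Is Hard to Approximate

*Proof of Theorem 1.* There is a constant $c_0\in(0,1)$ for which it is NP-hard, given a cubic graph and an integer $k$, to distinguish a minimum vertex cover of size at most $k$ from one of size greater than $(1+c_0)k$ [19], [20]. Let $m$ be the number of edges. We may assume that $m$ is large and that $m/3\le k\le m$. Set

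$$
c=c_0/7,\qquad N=2m+k,\qquad R=m^{\lceil6/\eta\rceil},\qquad n=4mR,
$$
$$
r=n^3,\qquad \gamma=r^2(n+1)^2,\qquad S=n^{12},\qquad G=100\,m^2n^{1-\eta}.
$$

Since $n^\eta\ge m^6$, we have $G/R\le400m^{-3}$ and $1\le G\le n$.

**The instance.** Up to a shift, $\omega_i=-2r(n+1)\cos\frac{\pi i}{n+1}$. For indices in $[n/4,\,n/2+2]$, the mean value theorem gives

$$3r|i-i'|\le|\omega_i-\omega_{i'}|\le7r|i-i'|.$$

Assign to the $t$-th edge, $1\le t\le m$, the three consecutive indices starting at $(m+t)R$. Two frequencies of one edge are between $3r$ and $14r$ apart. Frequencies of different edges are between $2rR$ and $7rmR$ apart.

Let $\mathbb R^T$ have a coordinate vector $a_v$ for each vertex and $z_e$ for each edge. Define a matrix $Y^0$, in the eigenbasis of $L$, by giving the edge $e=\{u,v\}$ the three rows

$$
z_e+\frac{a_u}R,\qquad z_e+\frac{a_v}R,\qquad \frac{a_u}{rR}.
$$

Call the first two rows *pins* and the third a *demand*. All other rows are zero. Write $y_i$ for row $i$. The input $Y$ is obtained by expressing $SY^0$ in the original basis and replacing each entry by an integer within distance 1. This takes polynomial time and changes the matrix by at most $n$ in Frobenius norm.

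**A small cover gives a cheap factorization.** Suppose a cover of size at most $k$ exists. For each pin $p$, take a mode with temporal factor $y_p$, center $\omega_p$ and coefficient 1 on row $p$. For each vertex $v$ of the cover, take a mode with temporal factor $a_v$, centered at any pin.

The demand of $e=\{u,v\}$ is either a multiple $1/(rR)$ of an available factor $a_u$, or can be written as

$$
\frac{a_u}{rR}=\frac{a_v}{rR}+\frac1r\Big(z_e+\frac{a_u}R\Big)-\frac1r\Big(z_e+\frac{a_v}R\Big).
$$

This represents $Y^0$ exactly with at most $N$ modes. Each pin mode has $|d_j|_{c_j}\le15$ and $\|x_j\|\le2$. Each demand adds at most $8m$ to the norm $|d_j|_{c_j}$ of one vertex mode. Scaling by $S$ and using (2),

$$
\mathrm{OPT}_N\le n^2+2S(60m+8m^2)\le200\,Sm^2.
$$

An algorithm as in the theorem would therefore return $F\le2SG$.

**A cheap factorization gives a small cover.** Suppose $M\le(1+c)N\le4m$ modes achieve $F\le2SG$. Discard zero terms, divide by $S$, and normalize so that $\|x_j\|=1$. Then

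$$
Y^0=\sum_jd_jx_j^\top+E,\qquad \|E\|_F\le\frac{\sqrt{2SG}+n}S\le n^{-5},
$$

and $\sum_j|d_j|_{c_j}\le G$. In particular,

$$
\sum_j|d_j(i)|\,|\omega_i-c_j|\le G\qquad\text{for every row } i. \tag{6}
$$

The *zone* of a pin $p$ is the set of modes with $|c_j-\omega_p|\le r$. Zones are disjoint. By (6),

$$
y_p-\xi_p=\sum_{j\text{ in the zone of }p}d_j(p)\,x_j,\qquad \|\xi_p\|\le\frac{2G}r\le\frac12. \tag{7}
$$

Since $\|y_p\|\ge1$, the zone contains a mode $j(p)$ with $|d_{j(p)}(p)|\ge1/(2M)$. Let $\mathcal M$ be the span of the temporal factors of all modes other than the $2m$ modes $j(p)$. Then $\dim\mathcal M\le M-2m$.

Let $b$ be the demand row of $e=\{u,v\}$, and let $E_b$ be row $b$ of $E$. Use (7) to eliminate every $x_{j(p)}$ from that row. This gives

$$
y_b-E_b-\sum_p\beta_p(y_p-\xi_p)\in\mathcal M,\qquad \beta_p=\frac{d_{j(p)}(b)}{d_{j(p)}(p)}. \tag{8}
$$

Every center $c_{j(p)}$ is at distance at least $r$ from $\omega_b$, and at least $rR$ if $p$ belongs to another edge. So (6) gives

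$$
\sum_p|\beta_p|\le\frac{2MG}r,\qquad \sum_{p\text{ of other edges}}|\beta_p|\le\frac{2MG}{rR}.
$$

Let $\Lambda$ be the linear map that divides all edge coordinates by $R$ and fixes the vertex coordinates. It is a contraction, and it sends the pin $z_e+a_u/R$ to $(z_e+a_u)/R$. Apply $rR\Lambda$ to (8). We find that $\Lambda\mathcal M$ contains a vector within distance $\zeta$ of

$$
w_e=a_u-\alpha(z_e+a_u)-\alpha'(z_e+a_v)
$$

for some real $\alpha,\alpha'$, where

$$
\zeta=\frac{2\sqrt2MG}R+\frac{4MG^2R}r+\frac{rR}{n^5}\le\frac{8MG}R=O(m^{-2}).
$$

Here we used $GR^2\le r$. The vector $w_e$ is supported on the coordinates $u,v,e$ and satisfies $w_e(u)+w_e(v)-w_e(e)=1$. Hence $\|w_e\|_\infty\ge1/3$.

Take a basis matrix of $\Lambda\mathcal M$, and a set $H$ of $\dim\mathcal M$ rows whose determinant has maximal absolute value, as in [21]. Cramer's rule gives $\|w\|_\infty\le\sum_{t\in H}|w(t)|$ for all $w\in\Lambda\mathcal M$. If $H$ missed $\{u,v,e\}$, we would get $1/3-\zeta\le M\zeta$, which is false for large $m$.

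So $H$ meets every such triple. Replacing each edge in $H$ by one of its endpoints produces a vertex cover. Since $N\le7k$, its size is at most

$$M-2m\le k+cN\le(1+c_0)k.$$

Testing whether the algorithm's output has $F\le2SG$ therefore decides the NP-hard problem. ∎

### B. Solution of the Subspace Problem

*Proof of Lemma 1.* Let the columns of $U$ be an orthonormal basis of $\mathcal U$. Over symmetric $P_0,P_1,P_2,H$ and arbitrary $Z$, minimize

$$
\|Y-UZ\|_F^2+\operatorname{tr}H+\operatorname{tr}\big(U^\top(I+\Omega^2)UP_0\big)-2\operatorname{tr}\big(U^\top\Omega UP_1\big)+\operatorname{tr}P_2
$$

subject to

$$
\begin{pmatrix}P_0&P_1\\P_1&P_2\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}P_0&Z\\Z^\top&H\end{pmatrix}\succeq0 .
$$

Modes with $d_j=Ub_j$ give a feasible point with the same objective, namely

$$P_k=\sum_jc_j^kb_jb_j^\top,\qquad Z=\sum_jb_jx_j^\top,\qquad H=\sum_jx_jx_j^\top.$$

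Conversely, take a feasible point and write $P_0=WW^\top$ with $W$ of full column rank. The constraints place the ranges of $P_1$ and $Z$ inside that of $W$. Hence $P_1=WCW^\top$ with $C$ symmetric, and $Z=WX^\top$. Rotating the columns of $W$ makes $C$ diagonal. Schur complements give $P_2\succeq WC^2W^\top$ and $H\succeq XX^\top$. The columns of $UW$ and $X$, with centers $C_{jj}$, are the required modes. ∎

### C. The Multiscale Algorithm Is Near-Optimal

Fix an optimal factorization with at most $N$ modes and centers in $[0,\Delta]$. Write

$$
Z=\sum_jd_jx_j^\top,\qquad E=Y-Z,\qquad A=\sum_j|d_j|_{c_j}\|x_j\|,
$$

so that $\mathrm{OPT}_N=\|E\|_F^2+2A$. We write $\|\cdot\|_*$ for the nuclear norm.

Fix an integer $h\ge1$. Mode $j$ is *near* a band $B$ of level $\ell$ if $\operatorname{dist}(c_j,B)<h2^\ell$, and *far* otherwise. Let $k_B$ count the near modes, and let $Z_B^{\rm far}$ be the contribution of the far modes to $Z_B$. Then $Z_B-Z_B^{\rm far}$ has rank at most $k_B$. Put

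$$\phi_\ell=\sum_{B\text{ of level }\ell}\|Z_B^{\rm far}\|_*,\qquad \Phi=\sum_{\ell=0}^J2^\ell\phi_\ell.$$

One band of level $J$ contains all frequencies and centers, so $\phi_J=0$.

**Lemma 2.** *At each level, $\sum_Bk_B\le3hN$. Moreover, $\Phi\le5\sqrt{J/h}\,A$.*

*Proof.* A mode is near at most $2h+1$ bands of one level, which gives the first claim.

For the second, fix a mode with spatial factor $d$ and center $c$. The sums below run over levels $\ell<J$ and bands $B$ far from this mode. Put $t_B=2^{-\ell}\operatorname{dist}(c,B)\ge h$. By Cauchy–Schwarz,

$$
\Big(\sum2^\ell\|d_B\|\Big)^2\le\Big(\sum t_B^{-3/2}\Big)\Big(\sum t_B^{3/2}4^\ell\|d_B\|^2\Big).
$$

The first factor is at most $2J\sum_{k\ge h}k^{-3/2}\le6Jh^{-1/2}$.

In the second factor, consider a row $i$ and put $\varrho=|\omega_i-c|$. The row occurs at most once per level, and only when $2^\ell\le\varrho/h$. Its weight at that level is at most $\varrho^{3/2}2^{\ell/2}$. Summing the geometric series, its total weight is at most $4\varrho^2h^{-1/2}$. So the second factor is at most $4h^{-1/2}|d|_c^2$.

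Thus $\sum2^\ell\|d_B\|\le5\sqrt{J/h}\,|d|_c$. Multiply by the norm of the temporal factor and sum over the modes. ∎

**Proposition 1.** *For all $\tau>0$ and integers $q,h\ge1$, the subspace built by Algorithm 1 satisfies*

$$
F(\mathcal U)\le\Big(e^{1/(2q)}+100\sqrt{J/h}\Big)\mathrm{OPT}_N+60JhN\tau,
$$
$$
\dim\mathcal U\le q\Big(6JhN+\big(1+20\sqrt{J/h}\big)\frac{\mathrm{OPT}_N}{4\tau}\Big).
$$

*Proof.* By induction, $Q_\ell$ is an orthogonal projector that is block diagonal with respect to the bands of level $\ell$. Indeed, a vector selected at level $\ell\ge1$ is supported in one band and lies in the range of $Q_{\ell-1}$. The projectors $\Pi_\ell$ are therefore mutually orthogonal. The selection rule gives

$$
\|(Q_\ell Y)_B\|_2\le\theta_\ell\qquad\text{for every band $B$ of level }\ell. \tag{9}
$$

For $\ell=0$ this holds because the range of $\Pi_0$ contains the selected vectors.

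**Step 1: counting the selected vectors.** Let the columns of $U_B$ be the $m_B$ vectors selected in a band $B$ of level $\ell$. All $m_B$ singular values of

$$U_B^\top Y=U_B^\top(Z_B-Z_B^{\rm far})+U_B^\top Z_B^{\rm far}+U_B^\top E$$

exceed $\theta_\ell$. By Weyl's inequality, $m_B$ is at most $k_B$ plus the numbers of singular values above $\theta_\ell/2$ in the last two terms. Hence

$$
m_B\le k_B+\frac{2\|Z_B^{\rm far}\|_*}{\theta_\ell}+\frac{4\|U_B^\top E\|_F^2}{\theta_\ell^2}.
$$

By (3), $\theta_\ell^2\ge16\tau$ at every level. Also $\theta_\ell\ge\tau2^{-\ell}$ unless $\ell=J$, where $\phi_J=0$. So the total $m_\ell=\sum_Bm_B$ satisfies

$$
4\tau m_\ell\le12hN\tau+8\cdot2^\ell\phi_\ell+\|\Pi_\ell E\|_F^2. \tag{10}
$$

Now $\dim\mathcal U\le q\sum_\ell m_\ell$, and there are at most $J+1\le2J$ levels. Summing (10) and using Lemma 2 with $A\le\mathrm{OPT}_N/2$ proves the dimension bound.

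**Step 2: the discarded data.** Put $Q=Q_{\ell_*}$ and $\theta=4\sqrt\tau$. For a band $B$ of level $\ell_*$, let $\sigma_{B,k}$ be the singular values of $QZ_B$ in decreasing order. By (9),

$$
\|QY\|_F^2-\|QE\|_F^2=2\langle QY,QZ\rangle-\|QZ\|_F^2\le\sum_B\sum_k\big(2\theta\sigma_{B,k}-\sigma_{B,k}^2\big).
$$

Each of the first $k_B$ terms of a band is at most $\theta^2$. The remaining singular values sum to at most $\|Z_B^{\rm far}\|_*$, since $QZ_B$ is that close in nuclear norm to a matrix of rank at most $k_B$.

If $\ell_*<J$, then $\tau2^{-\ell_*}\le\theta$, so $\theta=16\tau/\theta\le16\cdot2^{\ell_*}$. If $\ell_*=J$, the far terms vanish. In both cases,

$$
\|QY\|_F^2\le\|QE\|_F^2+48hN\tau+32\Phi. \tag{11}
$$

**Step 3: a factorization inside $\mathcal U$.** We use two families of modes.

The first consists of the projected optimal modes, with factors $\Pi_0d_j$ and $x_j$ and center $c_j$. The logarithm of $\sqrt{1+(\omega-c_j)^2}$ is $\tfrac12$-Lipschitz in $\omega$. This weight therefore varies by a factor of at most $e^{1/(2q)}$ within a sub-band. Since $\Pi_0$ acts as a contraction on each sub-band separately,

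$$|\Pi_0d_j|_{c_j}\le e^{1/(2q)}|d_j|_{c_j}.$$

The second family has a mode with factors $u$ and $Y^\top u$ for each vector $u$ selected at a level $\ell\ge1$. Its center $c$ is the midpoint of its band, so $|u|_c\le\sqrt{1+4^{\ell-1}}\le\sqrt2\cdot2^{\ell-1}$. The band is a union of two bands of level $\ell-1$, so (9) gives

$$\|Y^\top u\|\le\sqrt2\,\theta_{\ell-1}=\sqrt2\,\tau2^{1-\ell}.$$

Each such mode contributes at most $4\tau$ to the penalty in (2).

The two families sum to $\Pi_0Z+\sum_{\ell\ge1}\Pi_\ell Y$. They leave the residual $\Pi_0E+QY$, whose two terms are orthogonal. Using (10) and (11),

$$
\begin{aligned}
F(\mathcal U)&\le\|\Pi_0E\|_F^2+\|QY\|_F^2+2e^{1/(2q)}A+4\tau\sum_{\ell\ge1}m_\ell\\
&\le\Big(\|QE\|_F^2+\sum_{\ell\ge0}\|\Pi_\ell E\|_F^2\Big)+2e^{1/(2q)}A+60JhN\tau+40\Phi .
\end{aligned}
$$

The bracket equals $\|E\|_F^2$, and Lemma 2 gives $40\Phi\le100\sqrt{J/h}\,\mathrm{OPT}_N$. ∎

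*Proof of Theorem 2.* Since $\|Z\|_F\le A$, we have $\mathrm{OPT}_N\ge\min_{t\ge0}\{(\|Y\|_F-t)^2+2t\}$. Hence

$$\min\{\|Y\|_F,\|Y\|_F^2\}\le\mathrm{OPT}_N\le\|Y\|_F^2.$$

Repeatedly halving the upper bound gives $O(\log(2+\|Y\|_F))$ guesses $g$, one of which lies in $[\mathrm{OPT}_N/2,\mathrm{OPT}_N]$. For each guess, use

$$
q=\lceil3/\varepsilon\rceil,\qquad h=\lceil J(400/\varepsilon)^2\rceil,\qquad \tau=\frac{\varepsilon g}{240JhN},
$$

and solve the SDP to accuracy $\varepsilon g/4$.

For the correct guess, the three excess terms in Proposition 1 and the SDP error are each at most $\varepsilon\,\mathrm{OPT}_N/4$. Moreover,

$$\dim\mathcal U\le132\,qJhN/\varepsilon=O(NJ^2\varepsilon^{-4}).$$

Return the best factorization among the runs that meet this dimension bound. Each run uses at most $n(J+1)$ band SVDs and one SDP. ∎

### D. Orthonormal Modes Admit a Constant Factor

For $P\succeq0$, define

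$$
V(P)=\min\Big\{\operatorname{tr}(\Omega^2P-2\Omega P_1+P_2):\ P_1=P_1^\top,\ \begin{pmatrix}P&P_1\\P_1&P_2\end{pmatrix}\succeq0\Big\}.
$$

The Schur complement argument of Lemma 1 shows that $V(P)$ is the minimum of $\|\Omega P^{1/2}-P^{1/2}C\|_F^2$ over symmetric $C$. In an eigenbasis of $P$, with eigenvalues $p_a$, this problem separates into pairs of entries. We use the identity

$$
\min_t\ (\alpha w-\beta t)^2+(\beta w-\alpha t)^2=w^2\frac{(\alpha^2-\beta^2)^2}{\alpha^2+\beta^2}, \tag{12}
$$

with $0/0=0$ throughout. It gives the known formula [13], [14]

$$
V(P)=\sum_{a<b}\Omega_{ab}^2\,\frac{(p_a-p_b)^2}{p_a+p_b}. \tag{13}
$$

In particular, $V(\Pi)=V(I-\Pi)=s_\Omega(\Pi)$ for every orthogonal projector $\Pi$. Hence the SDP

$$
\min_{0\preceq\rho\preceq I,\ \operatorname{tr}\rho\le N}\ \operatorname{tr}\big((I-\rho)YY^\top\big)+\tfrac12\big(V(\rho)+V(I-\rho)\big) \tag{14}
$$

is a relaxation of (5). The following lemma rounds it.

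**Lemma 3.** *Given $0\preceq\rho\preceq I$ with eigenvalues $\rho_a$, one can sample in polynomial time an orthogonal projector $\Pi$ such that*

$$\mathbb E\,\Pi=\rho,\qquad \mathbb E\,s_\Omega(\Pi)\le V(\rho)+V(I-\rho),$$

*and whose rank is distributed as a sum of independent Bernoulli$(\rho_a)$ variables.*

*Proof.* **Dilation.** On $\mathbb R^n\oplus\mathbb R^n$, let $Q$ project onto the columns of $\binom{\sqrt\rho}{\sqrt{I-\rho}}$. Its upper left block is $\rho$. For symmetric $K$ and $C=\Omega\oplus K$,

$$
s_C(Q):=\|(I-Q)CQ\|_F^2=\big\|\sqrt{I-\rho}\,\Omega\sqrt\rho-\sqrt\rho\,K\sqrt{I-\rho}\big\|_F^2 .
$$

Choose $K$ to minimize this expression. By (12), in an eigenbasis of $\rho$,

$$
s_C(Q)=\sum_{a<b}\Omega_{ab}^2\,\frac{(\rho_a-\rho_b)^2}{\rho_a+\rho_b-2\rho_a\rho_b}.
$$

For a nonzero term, put $t=\rho_a+\rho_b$. The denominator is at least $t(2-t)/2$, whose reciprocal is $1/t+1/(2-t)$. So (13) gives $s_C(Q)\le V(\rho)+V(I-\rho)$.

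**Conditioning.** Go through an orthonormal eigenbasis of $K$, viewed in the second summand. Let $e$ be the current vector, with $Ce=ce$, and put $p=e^\top Qe$. If $p\in\{0,1\}$, do nothing. Otherwise put $v=Qe/\sqrt p$ and $w=(I-Q)e/\sqrt{1-p}$, and replace $Q$ by

$$
Q^+=Q-vv^\top+ee^\top\quad\text{with probability }p,
$$
$$
Q^-=Q+ww^\top-ee^\top\quad\text{with probability }1-p.
$$

Both are orthogonal projectors with $e$ as an eigenvector. Vectors processed earlier remain eigenvectors, since they are orthogonal to $e$, $v$ and $w$.

We claim that $s_C$ does not increase in expectation. Let $Q'=Q-vv^\top$ and $g=(C-cI)Qe$. Since $Q'e=0$ and $Ce=ce$,

$$
s_C(Q^+)=s_C(Q')=s_C(Q)-\|(I-Q)Cv\|^2+\|Q'Cv\|^2 .
$$

Now $(I-Q)Cv=(I-Q)g/\sqrt p$ and $Q'Cv=Q'g/\sqrt p$. As $Q'\preceq Q$, we get

$$
p\,\big(s_C(Q^+)-s_C(Q)\big)\le\|Qg\|^2-\|(I-Q)g\|^2 .
$$

Apply the same computation to $I-Q$. This leaves $s_C$ unchanged and replaces $g$ by $-g$, so

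$$
(1-p)\big(s_C(Q^-)-s_C(Q)\big)\le\|(I-Q)g\|^2-\|Qg\|^2 .
$$

Adding the two inequalities proves the claim.

At the end, the second summand is invariant under $Q$. The upper left block $\Pi$ is then an orthogonal projector, and $s_\Omega(\Pi)\le s_C(Q)$. This proves the bound on $\mathbb E\,s_\Omega(\Pi)$.

**Mean and rank.** In one step, let $a$ be the upper half of $Qe$. The upper left block changes by $-aa^\top/p$ with probability $p$, and by $aa^\top/(1-p)$ otherwise. The change has mean zero, so $\mathbb E\,\Pi=\rho$. A determinant is affine along any rank-one direction, so also

$$
\mathbb E\,(1+z)^{\operatorname{rank}\Pi}=\mathbb E\det(I+z\Pi)=\det(I+z\rho)=\prod_a(1+z\rho_a).
$$

This identifies the distribution of the rank. ∎

*Proof of Theorem 3.* Solve (14) to accuracy $\delta/4$ and apply Lemma 3. The objective of (5) at $\Pi$ has expectation at most $2\,\mathrm{OPT}^\perp_N+\delta/2$.

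A sum of independent Bernoulli variables with integer mean $N$ is at most $N$ with probability at least $1/2$ [22]. Raising the success probabilities until their sum is $N$ shows that the same holds when the mean is at most $N$. So $\operatorname{rank}\Pi\le N$ with probability at least $1/2$.

Resample until this event occurs, which takes at most two trials on average. The objective is nonnegative, so conditioning at most doubles its expectation. Return an orthonormal eigenbasis $d_j$ of $\Pi\Omega\Pi$ in the range of $\Pi$, with $x_j=Y^\top d_j$ and $\kappa_j=-d_j^\top Ld_j$. ∎
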